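\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{amsmath, amsfonts, amsthm, booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CC}{\mathbb{C}}

\title{The Loss Is a Fourier Coefficient of the Energy:\\ A Short Proof of Holomorphic Equilibrium Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Holomorphic equilibrium propagation (hEP) trains energy-based networks with an oscillating teaching signal.
It rests on a theorem of Laborieux and Zenke, by which the loss gradient is exactly the first Fourier coefficient of a locally measurable signal, even at finite teaching amplitude.
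However, existing proofs first establish the gradient formula for infinitesimal nudging, using second derivatives together with either a two-parameter family of equilibria or a linearization of the network.
Here we prove the theorem directly, with none of these ingredients.
We observe that the loss itself is the first Fourier coefficient of the energy along \emph{any} holomorphic orbit centered on the free equilibrium.
When the parameters change, it is therefore enough to translate the orbit rigidly, and one differentiation under the integral sign gives the theorem.
The proof takes a few lines, involves only first derivatives, and yields the result at full strength.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Backpropagation \cite{rumelhart1986} finds the gradient of a loss by a dedicated backward computation, which brains and analog circuits cannot easily perform.
Equilibrium propagation (EP) \cite{scellier2017} instead reads the gradient from the way a network's equilibrium responds to a weak teaching signal.
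This readout becomes exact as the signal tends to zero.
\citet[Theorem~1]{laborieux2022} removed the limit for holomorphic networks: when the teaching signal travels around a circle in the complex plane, an average over one period returns the exact gradient.

Although their theorem concerns finite oscillations, the proofs we know all go back to the infinitesimal case.
They derive the EP formula from a symmetry of second derivatives, and only then convert it into an integral.

In this article, we start from an integral formula for the \emph{loss}, which is easier to obtain than one for its gradient because it holds along orbits that need not consist of equilibria.
Our contributions are:
\begin{itemize}
    \item We express the loss as a Fourier coefficient of the total energy (Lemma~\ref{lem:loss}).
    \item We obtain the theorem of \citet{laborieux2022} by differentiating this expression once (Theorem~\ref{thm:main}). The infinitesimal formula becomes a corollary.
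    \item We confirm that the discarded ingredients are not used implicitly, by giving a system to which the proof applies although the Hessian is singular and no smooth two-parameter family of equilibria exists (Section~\ref{sec:examples}).
\end{itemize}

\section{Background and previous work}
\label{sec:background}

\paragraph{Holomorphic equilibrium propagation (hEP).}
Fix an input and a target.
A network with parameters $\bth \in \CC^{p}$, state $\bs \in \CC^{n}$, energy $E$ and cost $\ell$ has the total energy
\begin{equation*}
    F(\bth, \bs, \beta) := E(\bth, \bs) + \beta\, \ell(\bth, \bs),
\end{equation*}
where $\beta \in \CC$ is the teaching signal.
We take $F$ to be holomorphic on an open set $\Omega \subseteq \CC^{p} \times \CC^{n} \times \CC$, which allows for activation functions with poles.
Fixed points are points of $\Omega$ at which $\partial_{\bs} F = 0$.
For an amplitude $r > 0$ and a period $T > 0$, we write
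\begin{equation*}
    \beta(t) := r e^{2 \ii \pi t/T}, \qquad D := \{\beta \in \CC : |\beta| \leq r\}.
\end{equation*}
The theorem relates two objects at the current parameters $\bth_{0}$:
\begin{itemize}
    \item[(A)] \emph{The free fixed point}, a holomorphic map $\bth \mapsto \ba(\bth)$ near $\bth_{0}$ with $\partial_{\bs} F(\bth, \ba(\bth), 0) = 0$. It defines the loss $\cL(\bth) := \ell(\bth, \ba(\bth))$.
    \item[(B)] \emph{The nudged fixed points}, a holomorphic map $\beta \mapsto \bs^{\ast}_{\beta}$ on an open set $U \supset D$ with $\bs^{\ast}_{0} = \ba(\bth_{0})$ and $\partial_{\bs} F(\bth_{0}, \bs^{\ast}_{\beta}, \beta) = 0$.
\end{itemize}
We assume nothing else.
Both objects are supplied by the hypotheses of \cite{laborieux2022}.
There, the Hessian $\partial_{\bs}^{2} F$ is invertible at the free fixed point, so that the implicit function theorem defines a holomorphic family $\bs^{\ast}_{\bth, \beta}$, of which (A) and (B) are the slices $\beta = 0$ and $\bth = \bth_{0}$.
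The statement in \cite{laborieux2022} speaks of a circle contained in $U$, and its proof (Appendix~A.3 there) specifies that $U$ contains the disk.
Section~\ref{sec:examples} shows that the result would be false otherwise.

\paragraph{Existing proofs.}
Previous arguments begin by proving the EP formula of \citet{scellier2017},
\begin{equation}
    \label{eq:ep}
    \frac{\dd \cL}{\dd \bth}(\bth_{0}) = \left. \frac{\dd}{\dd \beta} \right|_{\beta = 0} \frac{\partial F}{\partial \bth}(\bth_{0}, \bs^{\ast}_{\beta}, \beta),
\end{equation}
in one of two ways.
The \emph{envelope argument} \cite{scellier2017, zucchet2022, laborieux2022} uses the whole family $\bs^{\ast}_{\bth, \beta}$.
It forms the equilibrium energy $F(\bth, \bs^{\ast}_{\bth, \beta}, \beta)$, computes its first derivatives in $\bth$ and $\beta$, and equates its mixed second derivatives by Schwarz's theorem.
The \emph{linear response argument} \cite{scellier2018, laborieux2024} differentiates the fixed point equation in $\bth$ and in $\beta$, and matches the two resulting linear systems through the symmetry of the Hessian.
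Derivations by Lagrange multipliers \cite[Appendix~B]{scellier2017} and by the adjoint method \cite{bosch2026} are of this second kind.
In either case, one reaches finite amplitudes by applying Cauchy's formula to the derivative in $\beta$ \cite{laborieux2022, laborieux2024}.

\paragraph{Analysis background.}
Besides the chain rule, we use two textbook facts.
The first is Cauchy's formula: if $f$ is holomorphic on a neighborhood of $D$, then
\begin{equation}
    \label{eq:cauchy}
    f'(0) = \frac{1}{Tr} \int_{0}^{T} f(\beta(t))\, e^{-2 \ii \pi t/T} \dd t.
\end{equation}
Indeed, the Taylor series of $f$ converges uniformly on the circle, and only its linear term survives the integration.
The second is Leibniz's rule: an integral over $[0, T]$ may be differentiated in $\bth$ under the integral sign if the integrand and its $\bth$-derivative are continuous in $(\bth, t)$.

\section{Theoretical results}
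\label{sec:theory}

\paragraph{Derivation of holomorphic EP.}
At the free fixed point, a displacement of the state costs no energy to first order.
The first-order change of $F$ with $\beta$ is therefore the loss, whichever way the state moves.

\begin{lemma}[The loss as a Fourier coefficient]
\label{lem:loss}
Fix $\bth$ near $\bth_{0}$.
Let $\bz$ be any holomorphic map from a neighborhood of $D$ to $\CC^{n}$ such that $\bz(0) = \ba(\bth)$ and $(\bth, \bz(\beta), \beta) \in \Omega$ for $\beta \in D$.
Then
\begin{equation*}
    \cL(\bth) = \frac{1}{Tr} \int_{0}^{T} F\bigl(\bth, \bz(\beta(t)), \beta(t)\bigr)\, e^{-2 \ii \pi t/T} \dd t.
\end{equation*}
\end{lemma}

\begin{proof}
Apply Eq.~\eqref{eq:cauchy} to $f(\beta) := F(\bth, \bz(\beta), \beta)$.
By the chain rule and (A),
\begin{equation*}
    f'(0) = \partial_{\bs} F(\bth, \ba(\bth), 0) \cdot \bz'(0) + \ell(\bth, \ba(\bth)) = \cL(\bth). \qedhere
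\end{equation*}
\end{proof}

Since $\bz$ is arbitrary, we never have to find the nudged fixed points for new parameters.
We can carry the old ones along with the free fixed point.

\begin{theorem}[Laborieux and Zenke \cite{laborieux2022}]
\label{thm:main}
Under (A) and (B),
\begin{equation}
    \label{eq:main}
    \frac{\dd \cL}{\dd \bth}(\bth_{0}) = \frac{1}{Tr} \int_{0}^{T} \frac{\partial F}{\partial \bth}\bigl(\bth_{0}, \bs^{\ast}_{\beta(t)}, \beta(t)\bigr)\, e^{-2 \ii \pi t/T} \dd t.
\end{equation}
\end{theorem}

\begin{proof}
The translated map $\bz(\beta) := \bs^{\ast}_{\beta} + \ba(\bth) - \ba(\bth_{0})$ has $\bz(0) = \ba(\bth)$.
As $D$ is compact and $\Omega$ is open, Lemma~\ref{lem:loss} applies to it for all $\bth$ close to $\bth_{0}$:
\begin{equation}
    \label{eq:translated}
    \cL(\bth) = \frac{1}{Tr} \int_{0}^{T} F\bigl(\bth,\; \bs^{\ast}_{\beta(t)} + \ba(\bth) - \ba(\bth_{0}),\; \beta(t)\bigr)\, e^{-2 \ii \pi t/T} \dd t.
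\end{equation}
The integrand is continuously differentiable in $(\bth, t)$, so we may differentiate under the integral sign at $\bth_{0}$.
This replaces $F$ by $\partial_{\bth} F + \partial_{\bs} F \cdot \ba'(\bth_{0})$, evaluated at $(\bth_{0}, \bs^{\ast}_{\beta(t)}, \beta(t))$.
There $\partial_{\bs} F = 0$ by (B), which leaves Eq.~\eqref{eq:main}.
\end{proof}

This is the entire proof, and it depends on nothing that follows.

\paragraph{The learning rule and the classic EP formula as consequences.}
In a Hopfield network \cite{hopfield1984} with holomorphic activation $\sigma$, a symmetric weight $w_{ij}$ that does not enter $\ell$ has $\partial F / \partial w_{ij} = -\sigma(s_{i}) \sigma(s_{j})$.
Eq.~\eqref{eq:main} is then the local learning rule of \cite{laborieux2022}.
In general, applying Eq.~\eqref{eq:cauchy} to $\beta \mapsto \partial_{\bth} F(\bth_{0}, \bs^{\ast}_{\beta}, \beta)$ turns Eq.~\eqref{eq:main} into Eq.~\eqref{eq:ep}.
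Thus Lemma~1 of \cite{laborieux2022}, which carries most of the original proof, now follows from the theorem.

\section{Examples}
\label{sec:examples}

Two systems with one unit and one parameter illustrate the argument and its hypotheses.

\paragraph{Demonstration on a linear unit.}
Let $E = s^{2}/2 - \theta s$ and $\ell = s^{2}/2$.
Then $a(\theta) = \theta$, $\cL(\theta) = \theta^{2}/2$, and $s^{\ast}_{\beta} = \theta_{0}/(1+\beta)$.
The translated map is $z(\beta) = \theta - \theta_{0} \beta/(1+\beta)$.
Along it $\partial_{s} F = \beta(\theta - \theta_{0})$, so it is out of equilibrium whenever $\beta \neq 0$ and $\theta \neq \theta_{0}$.
Nevertheless,
\begin{equation*}
    F(\theta, z(\beta), \beta) = -\tfrac{1}{2}\theta^{2} + \tfrac{1}{2}\theta^{2} \beta + O(\beta^{2})
\end{equation*}
has exactly $\cL(\theta)$ as its linear coefficient, in agreement with Lemma~\ref{lem:loss}.
Likewise $\partial_{\theta} F = -s^{\ast}_{\beta} = -\theta_{0} + \theta_{0} \beta - \cdots$, so for $r < 1$ the right-hand side of Eq.~\eqref{eq:main} equals the gradient $\theta_{0}$.

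\paragraph{The fixed points must be defined on the whole disk.}
In the same system, take $\theta_{0} = 1$ and $r > 1$.
The circle lies in the connected open set $\CC \setminus \{-1\}$, which contains $0$ and on which $s^{\ast}_{\beta}$ is holomorphic.
On the circle, however, $-s^{\ast}_{\beta} = -\beta^{-1} + \beta^{-2} - \cdots$ has no linear term.
The integral in Eq.~\eqref{eq:main} is then $0$, whereas the gradient is $1$.
Hence the condition $U \supset D$, which we share with \cite{laborieux2022}, cannot be weakened to $U$ containing only the circle and the origin.

\paragraph{The proof needs neither an invertible Hessian nor a two-parameter family.}
Let $E = s^{3}/3 - \theta^{2} s$, $\ell = \theta - s^{2}/2$, and $\theta_{0} = 0$.
The fixed point equation is $s^{2} - \beta s - \theta^{2} = 0$, so (A) and (B) hold with $a(\theta) = \theta$ and $s^{\ast}_{\beta} = \beta$.
Theorem~\ref{thm:main} applies for every $r$, and both sides of Eq.~\eqref{eq:main} equal $1$.
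Yet the Hessian $2s - \beta$ vanishes at the free fixed point.
Moreover, no differentiable family $s^{\ast}_{\theta, \beta}$ passes through that point.
Such a family would satisfy $(2 s^{\ast}_{\theta, \beta} - \beta)^{2} = \beta^{2} + 4\theta^{2}$, and comparing terms of second order would make $\beta^{2} + 4\theta^{2}$ the square of a linear form, which it is not.

\section{Discussion}
\label{sec:discussion}

We have shown that the hEP theorem is the derivative of an exact formula for the loss, Eq.~\eqref{eq:translated}.
The earlier proofs are not long, so the gain is best seen in what no longer has to be constructed or computed (Table~\ref{tab:compare}).
The only equilibria in our proof are those needed to state the theorem, and each of the two equilibrium conditions is used once, to delete one term of a chain rule.
One exchange of limits remains: Leibniz's rule for an explicit integrand takes over the role of the symmetry of second derivatives.

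\begin{table}[tbh]
  \caption{Ingredients of the proofs of Theorem~\ref{thm:main}. All three also use the chain rule and Eq.~\eqref{eq:cauchy}.}
  \label{tab:compare}
  \centering
  \small
  \begin{tabular}{lccc}
    \toprule
    & Envelope & Linear response & This article \\
    \midrule
    Eq.~\eqref{eq:ep} proved beforehand & yes & yes & no \\
    Second derivatives and their symmetry & yes & yes & no \\
    Fixed points with both $\bth \neq \bth_{0}$ and $\beta \neq 0$ & yes & no & no \\
    Linearized fixed point equations & no & yes & no \\
    Differentiation under the integral sign & no & no & yes \\
    \bottomrule
  \end{tabular}
\end{table}

Several ideas in this article have antecedents.
The theorem, and the use of Cauchy's formula in EP, are due to \citet{laborieux2022}, and numerical differentiation by sampling on a circle goes back to \citet{lyness1967}.
The closest argument to ours is the envelope argument of \citet{scellier2017}, from which we take the cancellation of $\partial_{\bs} F$ at fixed points.
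Finite-nudge EP rules are known to be gradients of energy differences that approximate the loss \cite{scellier2023, hoier2024}, and Lemma~\ref{lem:loss} can be seen as an exact counterpart of these surrogates.
If $\bz(0)$ is left free, the quantity $f'(0)$ in its proof is the Lagrangian of the constrained formulation of EP \cite[Appendix~B]{scellier2017}, with multiplier $\bz'(0)$.
Finally, inserting an inexact trial state into a stationary functional is a standard device of variational perturbation theory \cite{gonze1995}.
Our contribution is the rigid translation of the nudged orbit and the resulting identity~\eqref{eq:translated}, which we have not found in earlier work.

The scope of the theorem as a model of learning is unchanged.
It presupposes an energy function, fixed points on the whole disk, and a teaching signal slow enough for the network to follow them.
In a concrete network, the implicit function theorem remains the natural way to verify that the fixed points exist for small $r$.
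Once they are given, the exactness of hEP follows from Eq.~\eqref{eq:translated} alone.

\end{document}
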